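\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathbb{I}}
\allowdisplaybreaks

\title{\bf Optimal Regret under Adaptive Communication\\
for Multi Agent Multi Armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much $n$ agents playing one multi armed bandit can
gain by watching each other, when each agent decides from its own past whom to
watch and when. We propose an Upper Confidence Bound (UCB) policy in which an
agent explores less when it has seen others exploit the option that it favors
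itself. Its regret is bounded explicitly under every communication policy, also
for non stationary rewards. With $\kappa\log\log T+1$ rounds of communication
up to time $T$, on any strongly connected graph, each agent asymptotically
incurs at most the fraction
\[
f(\kappa)=\kappa\log\Big(1+\frac{e^{1/\kappa}-1}{n}\Big)
\]
of the Lai--Robbins regret of a lone agent. No consistent policy with this
budget does better, even if communication is adaptive and reveals complete
histories. The fraction is strictly below the known optimum for schedules fixed
in advance. For a budget on single observations we give upper and lower bounds
whose ratio tends to one as the group grows.
\end{abstract}

\section{Introduction}
In a \emph{Multi Armed Bandit} (MAB) problem an agent repeatedly chooses among
options with unknown mean rewards. Its regret is the reward lost by not always
choosing the best one. Lai and Robbins \cite{LR} proved that a consistent policy
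samples a suboptimal option $i$ at least $(1-o(1))\log T/\K_i$ times in $T$
steps, where $\K_i$ is a Kullback--Leibler divergence. Upper Confidence Bound
(UCB) policies attain this order \cite{Auer}, and KL-UCB attains the constant
\cite{GC}.

In the multi agent (MAMAB) problem $n$ agents try to share this cost.
Pankayaraj and Maithripala \cite{PM} let each agent select its neighbors from
its own history and see their current choices and rewards. Their main theorem
bounds the regret logarithmically for every such selection rule. The gain from
communication appears there as a factor that is only proved to be at most one.
The same kind of observation is studied on fixed graphs in \cite{Kolla}, and
with $O(\log T)$ observations in \cite{ML}. When agents can request
recommendations, a gain of order $n$ is obtained in \cite{Chawla} with at least
logarithmically many requests, and the exact constant for the group in
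\cite{Newton} with polynomially many. When agents can send messages on their own
initiative, a number of messages independent of $T$ gives the exact group
constant \cite{Wang}, or individual regret of optimal order \cite{Yang}.
Individual regret on general graphs is treated in \cite{Barnea}, and worst case
trade-offs between rounds and regret, up to logarithmic factors, in \cite{KZ}.

The closest result is due to Liu, Chen and Zhang \cite{LCZ}. Their agents
exchange complete histories at times $t_1<t_2<\cdots$ fixed in advance. They
show that the best regret per agent is $1/(1+(n-1)a)$ times the Lai--Robbins
regret, where $a=\liminf_r\log t_r/\log t_{r+1}$. A fixed schedule with
$\kappa\log\log T$ exchanges can therefore reach the factor
\begin{equation}\label{eq:fixed}
f_{\rm fix}(\kappa)=\frac{e^{1/\kappa}}{e^{1/\kappa}+n-1}
\end{equation}
and no smaller one. The scale $\log\log T$ also governs batched bandits with
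unknown horizon \cite{Jin}. Neither lower bound covers the model of \cite{PM},
where agents adapt both their sampling and their communication, and need not
communicate simultaneously.

We prove three results in that model.
\begin{itemize}
\item Theorem~\ref{th:main} strengthens the self regret guarantee of \cite{PM}
by means of a new UCB policy. It holds for every communication policy, has the
Lai--Robbins constant, and makes the gain from communication explicit. The
factor is $1/n$ for every agent on every Erd\H{o}s--R\'enyi (ER) graph process
with positive edge probability.
\item Theorem~\ref{th:rounds} identifies the optimal factor over \emph{all}
consistent policies with $\kappa\log\log T$ expected rounds. It equals
$f(\kappa)$, which is strictly less than $f_{\rm fix}(\kappa)$. It is attained
by a randomized schedule in which agents see only the choice of one neighbor at
a time.
\item Theorem~\ref{th:obs} treats a budget on single, possibly asynchronous,
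observations. It is sharp in the limit of large groups.
\end{itemize}
To our knowledge these results are new, but several ingredients are borrowed.
The index is a variant of KL-UCB \cite{GC}. The link between the exploration
rate of UCB and its failure probability is studied in \cite{AMS}. Agents
recommend their most played option in \cite{Chawla}, vote in \cite{Hillel},
signal through their choices in \cite{BP}, and follow a leader in
\cite{Kolla,Wang}. Exploring ahead of an exchange appears in \cite{LCZ}.
Shifting a geometric grid at random is a standard device for online algorithms
\cite{KRT}.

Section~\ref{s:problem} states the problem. Section~\ref{s:ucb} gives the option
selection policy and its regret, and Section~\ref{s:comm} gives the
communication policies and the lower bounds. Section~\ref{s:num} evaluates the
constants. All proofs are in the appendix.

\section{The Decentralized MAMAB Problem}\label{s:problem}
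There are $n\ge2$ agents and $n_O\ge2$ options. At time $t$ option $i$ pays
$X_i^t$ to every agent that chooses it. Write $\mu_i^t=E(X_i^t)$.

\begin{assumption}\label{as}
The variables $X_i^t$ are independent, and one of the following cases, known to
the agents, holds.
\begin{itemize}
\item[(G)] $E(e^{\theta(X_i^t-\mu_i^t)})\le e^{\theta^2d_i^2/8}$ for all real
$\theta$, with known $d_i>0$. We then set $D_i(x,y)=2(x-y)^2/d_i^2$ on
$\mathbb R^2$.
\item[(B)] $X_i^t\in[0,1]$. We then set
$D_i(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ on $[0,1]^2$.
\end{itemize}
There is an option $i_*$ such that, for all $i\ne i_*$,
\[
m_i\triangleq\sup_t\mu_i^t<m_{i_*}\triangleq\inf_t\mu_{i_*}^t,
\qquad
\bar\Delta_i\triangleq\sup_t(\mu_{i_*}^t-\mu_i^t)<\infty .
\]
In case (B) all the numbers $m_i$ and $m_{i_*}$ lie in $(0,1)$.
\end{assumption}
Case (G) is the assumption of \cite{PM}, in the two sided form used by the tail
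bounds there. Put $\K_i=D_i(m_i,m_{i_*})$.

At time $t$ agent $j$ picks an option $\varphi_j^t$ and a set of neighbors
$\mathcal N_j^t\ni j$. It then sees $(\varphi_k^t,X^t_{\varphi_k^t})$ for each
$k\in\mathcal N_j^t$. Both decisions are functions of what $j$ saw before time
$t$ and of a random seed, which is independent of the rewards and may be shared.
An agent is not told who observes it. Agents know $n$ and their own labels, but
not the horizon.

Let $M_{ij}(T)$ be the number of times $t\le T$ with $\varphi_j^t=i$. The
\emph{self regret} and the \emph{communication regret} of \cite{PM} are
\begin{align*}
R^s_{ij}(T)&=E\sum_{t\le T}(X_{i_*}^t-X_i^t)\,\I_{\{\varphi_j^t=i\}},\\
R^c_{ij}(T)&=E\sum_{t\le T}(X_{i_*}^t-X_i^t)\,
\I_{\{\varphi_j^t\ne i,\ \varphi_k^t=i\text{ for some }k\in\mathcal N_j^t\}}.
\end{align*}
Decisions at time $t$ are independent of the rewards at time $t$, so
\begin{equation}\label{eq:reg}
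R^s_{ij}(T)\le\bar\Delta_i\,E M_{ij}(T),\qquad
R^c_{ij}(T)\le\sum_{k\ne j}R^s_{ik}(T).
\end{equation}
The first inequality is an equality for stationary rewards.

We measure communication in two ways. The number of \emph{observations} is
$\mathcal B(T)=\sum_{t\le T}\sum_j(|\mathcal N_j^t|-1)$. The number of
\emph{rounds} $\mathcal C(T)$ is the number of blocks $[2^r,2^{r+1})$ containing
an instant $t\le T$ at which some agent observes another. Counting blocks allows
a round to be spread over several instants. It can only strengthen the lower
bounds, because $\mathcal C(T)$ is at most the number of instants with
communication, which in turn is at most $\mathcal B(T)$.

\section{UCB Based Option Selection Policy}\label{s:ucb}
The \emph{test instants} of agent $j$ are the times $t\equiv j\pmod{n+1}$. No
two agents share a test instant. Let $N_{ij}(t)$ be the number of test instants
of $j$ up to $t$ at which it chose $i$, and let $\widehat X_{ij}^t$ be the mean
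of the corresponding rewards. The \emph{favorite} $b_j^t$ is the smallest $i$
that maximizes $N_{ij}(t-1)$. Set
\[
h(N)=\log(4n_ON^2),\qquad g(t)=\log t+(n+1)\log(1+\log t),\qquad
\gamma=2(n+1)n_O .
\]

Call a value $x$ \emph{misleading} for $i\ne i_*$ if $x\ge m_i$, and misleading
for $i_*$ if $x\le m_{i_*}$. Let $Z_k$ be the supremum of $0$ and of the numbers
\[
N_{ik}(t)\,D_i(\widehat X_{ik}^t,m_i)-h(N_{ik}(t)),
\]
over all $i,t$ for which $N_{ik}(t)\ge1$ and $\widehat X_{ik}^t$ is misleading
for $i$. Put $Z=\sum_kZ_k$. The agents influence each other, so the $Z_k$ may be
dependent. Their tail bounds nevertheless multiply.

\begin{lemma}\label{l:tail}
Under Assumption~\ref{as}, for every policy and all $z_1,\dots,z_n\ge0$,
\[
\PP(Z_k\ge z_k\text{ for all }k)\le e^{-(z_1+\cdots+z_n)}.
\]
Hence $EZ\le n$, and $\PP(Z\ge r+n)\le(r+1)^{n-1}e^{-r}$ for integers $r\ge0$.
\end{lemma}

Outside its test instants an agent will choose its favorite. Anyone who observes
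agent $k$ at such an instant $s$ therefore learns $b_k^s$. We call this value a
\emph{report} on $k$ dated $s$. Let $s_{jk}(t)$ be the latest date of a report on
$k$ that $j$ obtained before time $t$, or $0$ if there is none. Let
$\mathcal A_j^t$ be the set of agents $k\ne j$ whose latest such report exists
and equals $b_j^t$.

Each agent $k$ also has an \emph{exploration floor} $\lambda_k$, known to all.
This is a nondecreasing function on $[0,\infty)$ that vanishes on $[0,1]$ and
satisfies $\lambda_k(t)\le A(1+\log t)$ for $t\ge1$, for some constant $A$.

\begin{definition}\label{d:ucb}
Let
\begin{align}
\Psi_j(t)&=\max\Big\{\lambda_j(t),\
g(t)-\sum_{k\in\mathcal A_j^t}\lambda_k\big(s_{jk}(t)/\gamma\big)\Big\},
\label{eq:psi}\\
Q_{ij}^t&=\sup\big\{q:\ N\,D_i(\widehat X_{ij}^{t-1},q)\le\Psi_j(t)+h(N)\big\},
\qquad N=N_{ij}(t-1),\notag
\end{align}
with $Q_{ij}^t=\infty$ if $N=0$. Under the \emph{agreement UCB policy}, agent $j$
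chooses an option maximizing $Q_{ij}^t$ at its test instants, and chooses
$b_j^t$ at all other instants.
\end{definition}

Thus an agent deducts from its own exploration the floors of those who agree
with it. From now on $C$ denotes a constant that may change from line to line.
It depends only on $n$, $n_O$, $A$ and the numbers $m_i$, $d_i$, and in
particular not on the communication policy.

The next lemma shows that a wrong favorite at time $t$ requires the deviations
of the whole group to add up to about $\log t$.

\begin{lemma}\label{l:fav}
Let Assumption~\ref{as} hold and let all agents use Definition~\ref{d:ucb}.
Whenever $b_j^t\ne i_*$,
\[
\lambda_j(t/\gamma)\le Z_j+C\qquad\text{and}\qquad g(t)\le Z+C .
\]
The number $V$ of instants at which some agent has a favorite other than $i_*$
satisfies $EV\le C$.
\end{lemma}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold and let all agents use Definition~\ref{d:ucb}, with
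an arbitrary communication policy. Define
\[
\Lambda_j(T)=\max_{t\le T}\ \max\Big\{\lambda_j(t),\
\log t-\sum_{k\ne j}\lambda_k\big(s_{jk}(t)/\gamma\big)\Big\},
\qquad f_j(T)=\frac{E\Lambda_j(T)}{\log T}.
\]
There is a random variable $W\ge0$ with $EW\le C$ such that almost surely, for
all $T\ge16$, all $j$ and all $i\ne i_*$,
\begin{equation}\label{eq:path}
M_{ij}(T)\le\frac{\Lambda_j(T)}{\K_i}+W\sqrt{\log T\log\log T}.
\end{equation}
Consequently
\begin{align*}
R^s_{ij}(T)&\le\bar\Delta_i\Big(f_j(T)\frac{\log T}{\K_i}
+C\sqrt{\log T\log\log T}\Big),\\
R^c_{ij}(T)&\le\bar\Delta_i\Big(\sum_{k\ne j}f_k(T)\frac{\log T}{\K_i}
+C\sqrt{\log T\log\log T}\Big).
\end{align*}
\end{theorem}

\begin{remark}
The factor $f_j(T)$ involves only the floors and the dates of the reports. It is
at most one if $\lambda_j(t)\le\log t$ for $t\ge1$. In case (G), with
$\Delta=\min_{i\ne i_*}(m_{i_*}-m_i)$, we have $1/\K_i\le d_i^2/(2\Delta^2)$.
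The corresponding coefficient in \cite[Theorem~1]{PM} exceeds $6d_i^2/\Delta^2$.
When both communication factors are bounded by one, the leading term of the self
regret bound thus improves by a factor of at least $12$.
\end{remark}

\begin{corollary}\label{c:er}
Let $\lambda_k(t)=w_k\log t$ for $t\ge1$, where $w_k\ge0$ and $\sum_kw_k=1$.
Suppose there is $p>0$ such that for all $j,k,t$ the event
$k\in\mathcal N_j^t$ has probability at least $p$, given all earlier decisions
and rewards. Then $f_j(T)\le w_j+O(1/\log T)$.
\end{corollary}

Equal weights give the factor $1/n$ to every agent, for every option. This
covers one uniformly random neighbor per instant, and ER graphs with any
$p\in(0,1]$. The loss near full connectivity that is discussed in \cite{PM}
therefore does not occur, to leading order, for this policy.

\begin{remark}\label{r:relay}
The proofs do not use how a report reached an agent. At a prearranged multiple
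of $n+1$, an agent may therefore \emph{relay} a report by choosing the option
named in it. The observer records it as that report, with its original date.
Such choices never enter $N_{ij}$ or $\widehat X_{ij}$. Lemmas~\ref{l:tail} and
\ref{l:fav} are unchanged, and \eqref{eq:path} holds with the number of relay
instants up to $T$ added on the right.
\end{remark}

\section{Optimal Communication Policy}\label{s:comm}
Fix a known, strongly connected directed graph that specifies who may observe
whom. For each $k$ fix a spanning tree rooted at $k$ in which every other agent
may observe its parent.

\begin{definition}\label{d:comm}
Given $1\le x_0<x_1<\cdots\to\infty$, let $t_r$ be the least power of two that is
at least $n^2\gamma e^{x_r}$. List the pairs $(k,j)$ with $j\ne k$ and
$\lambda_k\not\equiv0$, so that within each tree parents precede their children.
In \emph{session} $r$ these pairs are served in order, at successive multiples
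of $n+1$ in $[t_r,2t_r)$. To serve $(k,j)$, the parent of $j$ in the tree of $k$
relays $b_k^{t_r}$ and $j$ observes it. Sessions with equal $t_r$ are
identified. No other observations are made.
\end{definition}

A session fits in its block, which contains at least $n^2$ multiples of $n+1$.
It is one round, uses at most $n(n-1)$ observations, and needs only one neighbor
at a time.

The lower bounds concern two \emph{standard families} of stationary instances
with a unique best option. They are Gaussian rewards with known variances
$d_i^2/4$, and Bernoulli rewards with means in $(0,1)$. In both, $\K_i$ is the
Lai--Robbins divergence. A policy of the group is \emph{consistent} if, on every
instance of the family, $EM_{ij}(T)=o(T^a)$ for all $a>0$, all $j$ and all
suboptimal $i$. Its \emph{regret factor} on an instance is
\[
F_i=\limsup_{T\to\infty}\frac{\K_i}{n\log T}\sum_jEM_{ij}(T).
\]
Agents who play optimally in isolation have $F_i=1$.

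Let $\sigma_j(T)$ be the last instant $t\le T$ at which $j$ observes another
agent, or $0$ if there is none. The number of samples of option $i$ that can have
influenced $j$ is at most
\[
J_{ij}(T)=M_{ij}(T)+\sum_{k\ne j}M_{ik}(\sigma_j(T)).
\]

\begin{lemma}\label{l:info}
For a consistent policy, an instance of a standard family, $i\ne i_*$, any $j$
and $0<\varepsilon<1$,
\[
\PP\big(\K_iJ_{ij}(T)\le(1-\varepsilon)\log T\big)\to0\qquad(T\to\infty).
\]
This remains true if each observation reveals the entire history of the group.
\end{lemma}

The lower bounds below use the model only through this lemma, so they too allow
entire histories to be revealed. Define
\[
H(\ell)=\log\Big(1+\frac{e^\ell-1}{n}\Big),\qquad f(\kappa)=\kappa H(1/\kappa).
\]

\begin{theorem}\label{th:rounds}
Let $0<\kappa<\infty$.
\begin{itemize}
\item[(i)] There is a random choice of the floors and of $(x_r)$ in
Definitions~\ref{d:ucb} and \ref{d:comm} for which
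$\mathcal C(T)\le\kappa\log\log T+1$ for all $T\ge16$ and, under
Assumption~\ref{as}, for all $j$ and $i\ne i_*$,
\[
EM_{ij}(T)\le f(\kappa)\frac{\log T}{\K_i}+O\big(\sqrt{\log T\log\log T}\big).
\]
\item[(ii)] If a consistent policy has
$\limsup_TE\,\mathcal C(T)/\log\log T\le\kappa$ on an instance of a standard
family, then $F_i\ge f(\kappa)$ on that instance for all $i\ne i_*$.
\end{itemize}
\end{theorem}

The function $H$ is strictly convex, with $H(0)=0$, $H'(0)=1/n$ and
$H'(1/\kappa)=f_{\rm fix}(\kappa)$. Hence
\[
1/n<f(\kappa)<f_{\rm fix}(\kappa)\qquad(0<\kappa<\infty).
\]
Moreover $f(\kappa)\to1$ as $\kappa\to0$, and $f(\kappa)\to1/n$ as
$\kappa\to\infty$.

\begin{corollary}\label{c:thr}
Every consistent policy has $F_i\ge1/n$ on the standard families. The inequality
is strict if $E\mathcal B(T)=O(\log\log T)$, and $F_i\ge1$ if
$E\mathcal B(T)=o(\log\log T)$. Conversely, for any $\omega(T)\to\infty$ there is
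a policy with $\mathcal B(T)\le\omega(T)\log\log T$ for all large $T$ such that,
under Assumption~\ref{as}, $EM_{ij}(T)\le(1+o(1))\log T/(n\K_i)$ for all $j$ and
$i\ne i_*$.
\end{corollary}

When single observations are charged, agents might hope to gain by spreading
them over many rounds. In a large group they gain almost nothing in this way.

\begin{theorem}\label{th:obs}
Let $0<\beta<\infty$ and $\rho=e^{1/\beta}$.
\begin{itemize}
\item[(i)] There is a policy in which each agent makes at most
$\beta\log\log T+1$ observations up to each time $T\ge16$ and, under
Assumption~\ref{as}, $F_i\le\beta(\rho-1)/n$ for all $i\ne i_*$.
\item[(ii)] If a consistent policy has
$\limsup_TE\mathcal B(T)/(n\log\log T)\le\beta$ on an instance of a standard
family, then $F_i\ge\beta(\rho-1)/(n+\rho-1)$ on that instance for all
$i\ne i_*$.
\end{itemize}
\end{theorem}

\begin{remark}
Much of the literature gives independent rewards to agents who choose the same
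option. All our results hold in that model too. The upper bounds use only the
rewards at test instants, and the change needed in Lemma~\ref{l:info} is noted in
its proof. The lower bounds do rely on communication being initiated by the
observer. When the sender initiates it, as in \cite{Wang,Yang}, silence is
informative and fewer messages suffice.
\end{remark}

\section{Numerical Comparison}\label{s:num}
The table evaluates the two regret factors for $n=20$, the group size used in
\cite{PM}. The entries come from the formulas and not from simulation.
\begin{center}
\begin{tabular}{l|ccccc}
$\kappa$ & $1/4$ & $1/2$ & $1$ & $2$ & $\to\infty$\\\hline
Best fixed schedule, \eqref{eq:fixed} & 0.742 & 0.280 & 0.125 & 0.080 & 0.050\\
Best policy, Theorem~\ref{th:rounds} & 0.326 & 0.139 & 0.082 & 0.064 & 0.050
\end{tabular}
\end{center}
The improvement is in expected regret and comes from randomizing the schedule.
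By Theorem~\ref{th:rounds}(ii), adapting the schedule to the rewards brings no
further improvement.

\section{Conclusion}
Agents who see only each other's choices can divide the Lai--Robbins regret
evenly. With $\kappa\log\log T$ rounds the best achievable share is exactly
$f(\kappa)$, whatever the strongly connected graph and however much an
observation reveals. These statements concern the leading term for a fixed
instance. Our remainder constants are not optimized and may grow very quickly
with $n$, so we do not improve the additive terms of finite horizon bounds such
as \cite{Barnea}. For a budget on single observations and fixed $n$, the ratio
$1+(e^{1/\beta}-1)/n$ between the two bounds of Theorem~\ref{th:obs} remains to
be closed.

\appendix
\section{Logarithmic Regret Bounds}

\begin{proof}[Proof of Lemma~\ref{l:tail}]
Call $\theta$ \emph{admissible} for $i\ne i_*$ if $\theta\ge0$, and for $i_*$ if
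$\theta\le0$. Let $\psi_i(\theta)=\theta m_i+\theta^2d_i^2/8$ in case (G), and
$\psi_i(\theta)=\log(1-m_i+m_ie^\theta)$ in case (B). For admissible $\theta$ and
every $t$ we have $E(e^{\theta X_i^t})\le e^{\psi_i(\theta)}$. In case (B) this
follows from $e^{\theta x}\le1+x(e^\theta-1)$ on $[0,1]$. For misleading $x$,
$D_i(x,m_i)$ is the supremum of $\theta x-\psi_i(\theta)$ over admissible
$\theta$.

Only the agents with $z_k>0$ matter. For each of them fix an option $i_k$ and an
integer $N_k\ge1$. Let $S_k$ be the set of values $x$ that are misleading for
$i_k$ and satisfy $N_kD_{i_k}(x,m_{i_k})\ge z_k+h(N_k)$. Let $\mathcal E$ be the
event that each such $k$ takes at least $N_k$ test samples of $i_k$, and that the
mean of the first $N_k$ lies in $S_k$.

To bound $\PP(\mathcal E)$ we may assume that the closed sets $S_k$ are nonempty.
Given $\eta>0$, choose an admissible $\theta_k$ such that
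\[
N_k\big(\theta_kx-\psi_{i_k}(\theta_k)\big)\ge z_k+h(N_k)-\eta
\]
at the point of $S_k$ nearest to $m_{i_k}$. By the sign of $\theta_k$, the
inequality then holds on all of $S_k$.

Let $\Pi_t$ be the product of $\exp(\theta_kX-\psi_{i_k}(\theta_k))$ over these
agents $k$, and over those of their first $N_k$ test samples $X$ of $i_k$ that
are taken by time $t$. At most one factor is added at each instant, since test
instants are not shared. Which factor is added is determined by the seed and the
earlier rewards. So $\Pi_t$ is a nonnegative supermartingale with $\Pi_0=1$. On
$\mathcal E$ it reaches $\exp\sum_k(z_k+h(N_k)-\eta)$. The maximal inequality
and $\eta\downarrow0$ give $\PP(\mathcal E)\le\prod_ke^{-z_k-h(N_k)}$.

Now $\sum_{i,N}e^{-h(N)}=\pi^2/24<1$. Summing over all choices of $(i_k,N_k)$
shows that, with probability at most $e^{-\sum z_k}$, we have $Z_k>z_k$ for all
$k$ with $z_k>0$. Letting the thresholds increase to $z_k$ gives the first claim.

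In particular $EZ_k\le1$. If $Z\ge r+n$, then $\sum_k\lfloor Z_k\rfloor\ge r$, so
$Z_k\ge z_k$ for some nonnegative integers $z_k$ with sum $r$. There are at most
$(r+1)^{n-1}$ such vectors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:fav}]
\emph{Step 1: a bound on the sample count.}
Suppose that $j$ chooses $i\ne i_*$ at a test instant $t$, that
$N=N_{ij}(t-1)\ge1$, and that
\begin{equation}\label{eq:either}
N_{i_*j}(t-1)\ge N\qquad\text{or}\qquad Z_j\le\Psi_j(t).
\end{equation}
We claim that
\begin{equation}\label{eq:count}
\K_iN\le\Psi_j(t)+h(N)+C\sqrt{N(Z_j+h(N))}.
\end{equation}
Choose $c_0>0$ such that every divergence is at least $c_0(x-y)^2$, using
Pinsker's inequality in case (B). Put $\delta=\sqrt{(Z_j+h(N))/(c_0N)}$. The
definition of $Z_j$ gives $\widehat X_{ij}^{t-1}\le m_i+\delta$.

Since $Q_{i_*j}^t\le Q_{ij}^t<\infty$, option $i_*$ has already been tested. In
the first case of \eqref{eq:either} we have
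$Q_{i_*j}^t\ge\widehat X_{i_*j}^{t-1}\ge m_{i_*}-\delta$, because $(Z_j+h(N))/N$
decreases in $N\ge1$ (note that $h\ge2$). In the second case the definitions of
$Z_j$ and $Q$ give $Q_{i_*j}^t\ge m_{i_*}$. In both cases
$Q_{ij}^t\ge m_{i_*}-\delta$.

If $\delta\le(m_{i_*}-m_i)/3$, then
$\widehat X_{ij}^{t-1}\le m_i+\delta\le m_{i_*}-\delta\le Q_{ij}^t$. The
divergence grows as its arguments move apart, and it is Lipschitz on
$[m_i,m_{i_*}]^2$. Therefore
\[
N(\K_i-C\delta)\le ND_i(m_i+\delta,m_{i_*}-\delta)\le\Psi_j(t)+h(N).
\]
For larger $\delta$ we simply have $\K_i\le C\delta$. This proves
\eqref{eq:count}.

The last term of \eqref{eq:count} is at most $\K_iN/3+C(Z_j+h(N))$. Also
$h(N)=o(N)$ and $\Psi_j(t)\le C(1+\log t)$. Hence
\begin{equation}\label{eq:crude}
N\le C(1+\log t+Z_j).
\end{equation}

\emph{Step 2: a dichotomy.}
If $b_j^t=i\ne i_*$, then at least one of the following holds:
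\begin{itemize}
\item[(a)] $t\le C(1+Z_j)$;
\item[(b)] there is an instant $\tau\in[t/\gamma,t)$ with $b_j^\tau\ne i_*$ and
$\Psi_j(\tau)<Z_j$.
\end{itemize}
We may assume $t\ge2\gamma$. Agent $j$ has at least $t/(n+1)-1$ test instants
before $t$, so $N_{ij}(t-1)\ge2t/\gamma-1$. Let $\tau$ be the last of them at
which it chose $i$. Then
\[
\tau\ge N_{ij}(\tau-1)\ge2t/\gamma-2\ge t/\gamma .
\]
If \eqref{eq:either} holds at $\tau$, then \eqref{eq:crude} gives
$t/\gamma\le C(1+\log t+Z_j)$, which implies (a). Otherwise $\Psi_j(\tau)<Z_j$
and $N_{i_*j}(\tau-1)<N_{ij}(\tau-1)$, which is (b).

\emph{Step 3: the two inequalities.}
In case (a), both $\lambda_j(t/\gamma)$ and $g(t)$ are at most
$C(1+\log(1+Z_j))$, and hence at most $Z_j+C$. In case (b),
$\lambda_j(t/\gamma)\le\lambda_j(\tau)\le\Psi_j(\tau)<Z_j$. This proves the first
inequality for every agent and every time.

It remains to prove the second in case (b). The report on each
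$k\in\mathcal A_j^\tau$ equals $b_j^\tau\ne i_*$. So the first inequality applies
to agent $k$ at time $s_{jk}(\tau)$, and \eqref{eq:psi} gives
\[
g(\tau)\le\Psi_j(\tau)+\sum_{k\in\mathcal A_j^\tau}
\lambda_k\big(s_{jk}(\tau)/\gamma\big)\le Z_j+\sum_{k\ne j}(Z_k+C).
\]
Since $\tau\ge t/\gamma$, we have $g(t)\le g(\tau)+C$, and the second inequality
follows. Finally, by Lemma~\ref{l:tail},
\[
EV\le\sum_{t\ge1}\PP(Z\ge g(t)-C)\le C\sum_{t\ge1}(1+g(t))^{n-1}e^{-g(t)}
\le C\sum_{t\ge1}\frac1{t(1+\log t)^2}<\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $t\le T$ be the last test instant at which $j$ chooses $i$ while
$b_j^t=i_*$, and put $N=N_{ij}(t-1)$. If there is no such instant, put $N=0$.
Every later test of $i$ up to $T$ is made with a wrong favorite, and so is every
choice of $i$ outside the test instants. Hence
\[
M_{ij}(T)\le N+1+V .
\]
This is the only step affected by relays, which add at most their number.

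Suppose $N\ge1$. Since $b_j^t=i_*$, the first case of \eqref{eq:either} holds.
For $T\ge16$, \eqref{eq:crude} gives $N\le C(1+Z)\log T$, and so
$Z_j+h(N)\le C(1+Z)\log\log T$. Then \eqref{eq:count} yields
\[
\K_iN\le\Psi_j(t)+C(1+Z)\sqrt{\log T\log\log T}.
\]
If $k\ne j$ is not in $\mathcal A_j^t$, then $j$ has no report on $k$, or its
latest report is not $i_*$. In both cases $\lambda_k(s_{jk}(t)/\gamma)\le Z_k+C$,
by Lemma~\ref{l:fav}. Thus
\[
\Psi_j(t)\le\Lambda_j(T)+(n+1)\log(1+\log T)+Z+C .
\]
This proves \eqref{eq:path} with $W=V+C(1+Z)$. The two lemmas give $EW\le C$, and
\eqref{eq:reg} gives the regret bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:er}]
The interval $[t/2,t)$ contains at least $t/(2n+2)-1$ multiples of $n+1$, and
none of these is a test instant. So the probability that $s_{jk}(t)<t/2$ for some
$k\ne j$ decays exponentially in $t$. The last time $t_*$ at which this happens
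therefore has finite mean. For $t>t_*$ we have
$\lambda_k(s_{jk}(t)/\gamma)\ge w_k(\log t-\log(2\gamma))$. Hence
$\Lambda_j(T)\le w_j\log T+\log(2\gamma)+\log t_*$.
\end{proof}

\section{Communication Bounds}

\begin{proof}[Proof of Lemma~\ref{l:info}]
We use the change of measure of \cite{LR}. Since $\sigma_j(T)$ is not a stopping
time, we apply it separately to each value of $\sigma_j(T)$.

Raise the mean of option $i$ to a value $m'>m_{i_*}$ with
$\K'\triangleq D_i(m_i,m')\le(1+\varepsilon)\K_i$, and let $\PP'$ be the
resulting law. Let $\xi_t$ be the log likelihood ratio of the old law of $X_i^t$
to the new one. Under $\PP$ it has mean $\K'$ and finite variance. Let $e_t$
indicate that some agent chooses $i$ at time $t$, and let $a_t$ indicate that $j$
does. Put $N_0=(1-\varepsilon)\log T/\K_i$ and, for $0\le s\le T$,
\begin{align*}
L_s&=\sum_{t\le s}e_t\xi_t+\sum_{s<t\le T}a_t\xi_t,\\
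\mathcal E_s&=\big\{\sigma_j(T)=s,\ M_{ij}(T)\le T/2,\
L_s\le(1-\varepsilon^2/2)\log T\big\}.
\end{align*}

For fixed $s$, consider the record consisting of the seed, the rewards of all
options chosen up to time $s$, and the rewards that $j$ collects after $s$. The
record ends at time $T$, or just before $j$ next observes another agent if that
happens by time $T$. Which rewards are recorded at an instant is determined by
the earlier part of the record. The likelihood ratio of the record is therefore
the product of the ratios of the recorded rewards. The record determines whether
$\mathcal E_s$ occurs, even if observations reveal entire histories. On
$\mathcal E_s$ its likelihood ratio is $e^{L_s}$. Hence
$\PP(\mathcal E_s)\le T^{1-\varepsilon^2/2}\,\PP'(\mathcal E_s)$.

The events $\mathcal E_s$ are disjoint, and $i$ is the best option under $\PP'$.
By Markov's inequality and consistency,
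\begin{equation}\label{eq:com}
\PP\Big(\bigcup_s\mathcal E_s\Big)
\le T^{1-\varepsilon^2/2}\,\PP'\big(M_{ij}(T)\le T/2\big)
\le2T^{-\varepsilon^2/2}\sum_{i'\ne i}E'M_{i'j}(T)\to0 .
\end{equation}

By Kolmogorov's inequality for martingales, with $\PP$-probability tending to
one, $|\sum_{t\le r}e_t(\xi_t-\K')|\le(\log T)^{2/3}$ for all $r$ with
$\sum_{t\le r}e_t\le N_0$. The same holds with $a_t$ in place of $e_t$. Suppose
that both bounds hold and that $J_{ij}(T)\le N_0$, and take $s=\sigma_j(T)$. Both
$\sum_{t\le s}e_t+\sum_{s<t\le T}a_t$ and $M_{ij}(T)$ are at most $N_0$. Hence
\[
L_s\le\K'N_0+3(\log T)^{2/3}\le(1-\varepsilon^2)\log T+3(\log T)^{2/3},
\]
and $\mathcal E_s$ occurs when $T$ is large. Together with \eqref{eq:com}, this
proves the lemma.

If agents receive independent rewards, let $e_t$ be the number of agents choosing
$i$, and replace $e_t\xi_t$ by the sum of their log likelihood ratios.
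\end{proof}

The proofs of Theorems~\ref{th:rounds} and \ref{th:obs} share two preliminary
steps.

\paragraph{A sufficient condition on the floors.}
Write $\lambda_k(t)=\bar\lambda_k(\log t)$, where $\bar\lambda_k=0$ below $x_0$.
Suppose that
\begin{equation}\label{eq:cover}
\bar\lambda_j(x)+\sum_{k\ne j}\bar\lambda_k(x_r)\ge x
\qquad\text{for all }j,\ r\text{ and }x\in[x_r,x_{r+1}].
\end{equation}
Then under Definition~\ref{d:comm},
\begin{equation}\label{eq:Lam}
\Lambda_j(T)\le\bar\lambda_j(\log T)+x_0+\log(4n^2\gamma).
\end{equation}
Indeed, for $t<2t_0$ we have $\log t\le x_0+\log(4n^2\gamma)$. For other $t$,
take the largest $r$ with $2t_r\le t$. Session $r$ is complete, so
$\lambda_k(s_{jk}(t)/\gamma)\ge\bar\lambda_k(x_r)$ for all $k\ne j$. Also
$x_r\le\log t\le x_{r+1}+\log(4n^2\gamma)$. Now apply \eqref{eq:cover} at
$x=\min\{\log t,x_{r+1}\}$.

\paragraph{A change of time for the lower bounds.}
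Fix a consistent policy, an instance, an option $i\ne i_*$ with $F_i<\infty$, and
$\varepsilon>0$. For $u\ge0$ let $T(u)=\lfloor\exp(e^u)\rfloor$ and
\[
y_j(u)=e^{2\varepsilon}\K_iM_{ij}(T(u)),\qquad y=\sum_jy_j,\qquad
I_j(u)=e^{2\varepsilon}\K_iJ_{ij}(T(u)).
\]
These functions are nondecreasing and right continuous, and $I_j\le y$. By the
definition of $F_i$, as $U\to\infty$,
\begin{equation}\label{eq:avg}
E\int_0^Uy(u)e^{-u}\,du\le\big(e^{2\varepsilon}nF_i+o(1)\big)U,
\qquad e^{-U}Ey(U)=O(1).
\end{equation}
Call the cell $[r\varepsilon,(r+1)\varepsilon)$ \emph{bad} if
$I_j(r\varepsilon)<e^{(r+1)\varepsilon}$ for some $j$. By Lemma~\ref{l:info}, the
probability of this tends to zero as $r\to\infty$. So the expected number of bad
cells meeting $[0,U]$ is $o(U)$. By monotonicity, outside the bad cells
\begin{equation}\label{eq:good}
y(u)\ge I_j(u)\ge e^u\qquad\text{for all }j .
\end{equation}

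\begin{proof}[Proof of Theorem~\ref{th:rounds}]
(i) Let $\ell=1/\kappa$, $\rho=e^\ell$ and $\alpha=\rho/(\rho+n-1)$, so that
$1/n<\alpha<1$. Take a shared variable $\zeta$, uniform on $[0,1)$, and put
$x_r=\rho^{r+\zeta}$. Session $r$ starts by time $T$ only if $x_r\le\log T$. This
gives the bound on $\mathcal C(T)$, and shows that there are $O(\log\log T)$
relay instants.

Give every agent the floor
\[
\bar\lambda(x)=\max\{\alpha x_r,\ x-(n-1)\alpha x_r\},\qquad x_r\le x<x_{r+1}.
\]
We have $\bar\lambda(x_r)=\alpha x_r$. The left limit at $x_{r+1}$ is
$\alpha x_{r+1}$, because $\rho-(n-1)\alpha=\alpha\rho$. So $\bar\lambda$ is
nondecreasing, is at most $x$, and satisfies \eqref{eq:cover}.

For fixed $x\ge\rho$, the offset $v=\log(x/x_r)$ from the preceding grid point is
uniform on $[0,\ell)$. The two terms of the maximum cross at
$v=\log(n\alpha)=\ell-H(\ell)$. Therefore
\begin{align*}
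\frac{E\bar\lambda(x)}{x}
&=\frac1\ell\int_0^\ell\max\{\alpha e^{-v},\,1-(n-1)\alpha e^{-v}\}\,dv\\
&=\frac1\ell\Big(\alpha-\frac1n+H(\ell)-\frac{n-1}{n}
+\frac{(n-1)\alpha}{\rho}\Big)=\frac{H(\ell)}{\ell}=f(\kappa).
\end{align*}
Apply Theorem~\ref{th:main}, Remark~\ref{r:relay} and \eqref{eq:Lam}
conditionally on $\zeta$. The constants are uniform in $\zeta$, so averaging
proves (i).

\smallskip
(ii) Delete the bad cells from $[0,U]$. Delete also every $u$ for which $T(u)$
lies in a block counted by $\mathcal C(T(U))$. The block $[2^r,2^{r+1})$ with
$r\ge1$ corresponds to a $u$-interval of length at most $\log(1+1/r)$, and the
block with $r=0$ is never reached. The second deletion thus removes length at
most $\log(1+\mathcal C(T(U)))$. What remains is a union of intervals. Their
expected number is at most $(\kappa+o(1))U$, and their expected total length is
$U-o(U)$.

Consider one of them, with left end $u_0$ and length $\ell$, and let $a=y(u_0)$.
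For $u$ in it, no observation occurs in $(T(u_0),T(u)]$. Hence
$I_j(u)\le a+y_j(u)-y_j(u_0)$. Summing \eqref{eq:good} over $j$ gives
\[
y(u)\ge ne^u-(n-1)a .
\]
Use this bound on the final part of the interval, of length $H(\ell)\le\ell$, and
use $y(u)\ge a$ on the rest. The integral over the interval satisfies
\[
\int y(u)e^{-u}\,du\ge nH(\ell)
+ae^{-u_0}\big(1+(n-1)e^{-\ell}-ne^{H(\ell)-\ell}\big)=nH(\ell),
\]
where the bracket vanishes because $ne^{H(\ell)}=e^\ell+n-1$.

Let $\ell_0=1/\kappa$. By convexity,
\[
H(\ell)\ge H'(\ell_0)\,\ell-\big(\ell_0H'(\ell_0)-H(\ell_0)\big),
\]
and the term in brackets is nonnegative. Summing over the intervals and taking
expectations,
\[
E\int_0^Uy(u)e^{-u}\,du
\ge nU\Big(H'(\ell_0)-\kappa\big(\ell_0H'(\ell_0)-H(\ell_0)\big)\Big)-o(U)
=nUf(\kappa)-o(U).
\]
By \eqref{eq:avg}, $e^{2\varepsilon}F_i\ge f(\kappa)$. Let
$\varepsilon\downarrow0$.
\end{proof}

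\begin{proof}[Proof of Corollary~\ref{c:thr}]
Relations \eqref{eq:avg} and \eqref{eq:good} give $F_i\ge1/n$. The next two
claims follow from Theorem~\ref{th:rounds}(ii), since $\mathcal C\le\mathcal B$,
$f(\kappa)>1/n$ and $f(0+)=1$.

For the converse we may decrease $\omega$ for large $T$, and so assume that it is
nondecreasing with $1\le\omega(T)\le\max\{1,\log\log T\}$. Set $x_0=1$ and
$\log x_{r+1}=\log x_r+n^2/\omega(\lfloor e^{x_r}\rfloor)$. Then $x_r\to\infty$
and $x_{r+1}/x_r\to1$. At most $1+\omega(T)\log\log T/n^2$ sessions start by time
$T$, and each has $n(n-1)$ observations. This gives the bound on $\mathcal B(T)$
for large $T$, and shows that there are $o(\log T)$ relay instants. The common
floor $\bar\lambda(x)=x_{r+1}/n$ on $[x_r,x_{r+1})$ satisfies \eqref{eq:cover}
and $\bar\lambda(x)/x\to1/n$. Apply Theorem~\ref{th:main}, Remark~\ref{r:relay}
and \eqref{eq:Lam}.
\end{proof}

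\begin{proof}[Proof of Theorem~\ref{th:obs}]
(i) Take $x_r=\rho^{r+\zeta}$, with $\zeta$ shared and uniform on $[0,1)$. Let
$\bar\lambda_1(x)=x_{r+1}$ on $[x_r,x_{r+1})$, and let all other floors vanish.
Then \eqref{eq:cover} holds and $\bar\lambda_1(x)\le\rho x$. Only the tree of
agent $1$ is used, so each agent observes at most once per session. For
$x\ge\rho$,
\[
\frac{E\bar\lambda_1(x)}{x}=\beta\int_0^{1/\beta}\rho e^{-v}\,dv=\beta(\rho-1).
\]
Apply Theorem~\ref{th:main}, Remark~\ref{r:relay} and \eqref{eq:Lam} as before,
and average over the agents.

\smallskip
(ii) For each $j$ define
\[
\Phi_j=\int_0^Uy(u)e^{-u}\,du+(\rho-1)\int_{(0,U]}e^{-u}\,dy_j(u).
\]
Delete the bad cells from $[0,U]$. Cut what remains at the points where $T(u)$
jumps to an instant at which $j$ observes another agent. On each resulting open
interval $(u_0,u_1)$ the value $\sigma_j(T(u))$ is constant, so $dI_j=dy_j$.

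Let $\ell=u_1-u_0$ and $v=\min\{\ell,\log\rho\}$. Since $y\ge I_j$ and
$\rho\ge e^v$, the interval contributes to $\Phi_j$ at least
\begin{align*}
&\int I_je^{-u}\,du+(e^v-1)\int e^{-u}\,dI_j\\
&\qquad=e^v\int I_je^{-u}\,du
+(e^v-1)\big(I_j(u_1-)e^{-u_1}-I_j(u_0)e^{-u_0}\big)\\
&\qquad\ge e^v(\ell-v)+e^v-1\\
&\qquad\ge\rho\ell-(\rho\log\rho-\rho+1).
\end{align*}
The equality is integration by parts. The first inequality uses
$I_j\ge I_j(u_0)$ on $(u_0,u_0+v)$, and \eqref{eq:good} on the rest of the
interval and at $u_1-$. The last inequality is an equality if $\ell\ge\log\rho$.
Otherwise it states that $e^\ell-1$ lies above its tangent at $\log\rho$.

Over all $j$, the intervals have expected total length $nU-o(U)$ and expected
number at most $(n\beta+o(1))U$. Since $\rho\log\rho-\rho+1\ge0$ and
$\beta\log\rho=1$,
\[
\sum_jE\Phi_j\ge nU\big(\rho-\beta(\rho\log\rho-\rho+1)\big)-o(U)
=nU\beta(\rho-1)-o(U).
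\]
On the other hand, integration by parts gives
\[
\sum_j\Phi_j\le(n+\rho-1)\int_0^Uy(u)e^{-u}\,du+(\rho-1)y(U)e^{-U}.
\]
By \eqref{eq:avg}, $(n+\rho-1)e^{2\varepsilon}F_i\ge\beta(\rho-1)$. Let
$\varepsilon\downarrow0$.
\end{proof}

\end{document}
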